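# A Logarithmic Asymmetry Threshold for Block Relaxation in Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical convergence theorems for the relaxation algorithm, and for the general iterative scheme that contains it, impose a norm condition on the algorithm map. We ask how much asymmetry an efficient method can tolerate without that condition. For continuously differentiable, strongly monotone problems with a large condition number $\kappa$, the answer is of order $1/\ln\kappa$. Let $c$ bound the skew part of the Jacobian matrix relative to its symmetric part. If $c\le 1/(3\ln\kappa)$, an explicit averaging rule makes every comparably well-conditioned instance of the scheme converge linearly, halving the residual within $\kappa^7$ steps. If $c\ln\kappa\to\infty$, every method that sees the problem only through the block relaxation map needs superpolynomially many steps in the worst case. For each fixed $c>0$, it needs a number of steps exponential in a power of $\kappa$. These lower bounds allow randomization and arbitrary computation. They hold for smooth two-player games of dimension at most $\kappa$, where relaxation is best response.

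**Subject Classification:** Programming, Nonlinear, Theory: convergence and complexity of variational inequality algorithms. Games, Noncooperative: best responses.

## 1 Introduction

This paper concerns the variational inequality problem

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ with } f(x^{opt})^t(x-x^{opt})\ge 0\quad\forall x\in K, \tag{1}$$

in which $K\subseteq R^n$ is closed and convex. Large equilibrium models are often solved by decomposition. The relaxation algorithm splits the variables into blocks and solves for each block while holding the others fixed ([1], [5], [16]). In a game, each player computes a best response. The algorithm is a special case of the general iterative scheme of Dafermos [5].

Magnanti and Perakis [14] organize the convergence theory of such algorithms around the theorems of Banach, Baillon and Opial and their own orthogonality theorem. For relaxation, their survey lists a strict norm condition for convergence of the iterates and a weak one for convergence of the averages. They relate the norm condition to strong-f-monotonicity and, following Hammond and Magnanti [6], ask how far the Jacobian matrix may depart from symmetry.

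Symmetric problems need no norm condition, since a damped relaxation step decreases a convex objective. This suggests the question, *how much asymmetry can we allow before no use of the relaxation steps, by averaging or otherwise, solves the problem efficiently?*

We determine the order of this threshold for continuously differentiable, strongly monotone problems with a large condition number $\kappa$. With the degree of asymmetry $c$ defined in Section 2, power-law averaging is efficient when $c\le1/(3\ln\kappa)$. When $c\ln\kappa\to\infty$, no method that uses only the block relaxation map is polynomial. For a fixed $c>0$, however small, the lower bound is exponential in a power of $\kappa$ and of the dimension. The projection method, which evaluates $f$ itself, solves the same problems to accuracy $\epsilon$ in $O(\kappa^2\ln(1/\epsilon))$ steps. So best responses can be far less informative than gradients, even in a game that is smooth, strongly monotone and has a nearly symmetric Jacobian matrix.

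Recent work shows that strong monotonicity ensures local, but not global, convergence of continuous-time best-response dynamics [20]. In contrast, the Frank–Wolfe method with vanishing, nonsummable steps converges for smooth monotone problems on compact sets (Hough [10]; see Harks [7] for rates). These results concern particular dynamics. Lower bounds for all algorithms are known for Brouwer fixed points [9] and for best-response oracles in large matrix games [8], but those instances are not well-conditioned, strongly monotone problems.

Our proofs borrow two techniques. The upper bound uses an extension to a half-plane of the kind developed by Caffarelli and Silvestre [3] and, for nonsymmetric kernels, by Kwaśnicki [12]. The lower bound hides a long sequence of points in random directions, as in [4] and [18], in the oracle model of Nemirovsky and Yudin [15]. Its main new ingredients are nearly symmetric maps with very long descent sequences, and the realization of a descent field as the exact best response of a game.

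Section 2 states the theorem and proves its convergence part. Section 3 proves the lower bounds.

## 2 The Asymmetry Theorem

Norms are Euclidean unless marked otherwise, and $s_+=\max\{s,0\}$. We use the following conditions on the problem function and the algorithm map.

**a.** The function $f$ has *condition number at most* $\kappa$ if it is $C^1$ near $K$ and, for all $x\in K$ and all $y$,

$$\|\nabla f(x)\|\le1,\qquad y^t\nabla f(x)y\ge\|y\|^2/\kappa .$$

Such a function is strongly monotone and strongly-f-monotone (cocoercive), and (1) has a unique solution.

**b.** A positive semidefinite matrix $M$, not necessarily symmetric, has *asymmetry at most* $c$ if

$$|y^tMz-z^tMy|\le c\,(y^tMy+z^tMz)\quad\forall y,z. \tag{2}$$

A function has asymmetry at most $c$ if all its Jacobian matrices do. If $M$ has positive definite symmetric part $S$ and skew part $A$, then (2) says that $\|S^{-1/2}AS^{-1/2}\|\le c$. This is equivalent to the degree of asymmetry in Perakis [17] and to sectoriality in the sense of Kato [11].

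**c.** The *general iterative scheme* maps $x\in K$ to a point $u=T(x)\in K$ satisfying

$$g(u,x)^t(y-u)\ge0\quad\forall y\in K. \tag{3}$$

We require only that, for all $u,x\in K$,

$$[g(u,x)-f(x)]^t(u-x)\ge\|u-x\|^2/\kappa,\qquad \|g(u,x)-f(x)\|\le\|u-x\|. \tag{4}$$

**d.** If $K=K_1\times\dots\times K_p$, the *relaxation map* is the case $g_i(u,x)=f_i(u_i,x_{-i})$. Condition a, applied one block at a time, implies (4).

Consider methods that know $\kappa$, $c$ and the sets $K_i$, and learn about $f$ only by evaluating the relaxation map at points of $K$. They may randomize and perform arbitrary computations. Let $Q(\kappa,c)$ be the least number of evaluations with which such a method finds, with probability at least $1/2$, a point within $1/\kappa$ of $x^{opt}$. It must do so on every problem with $\operatorname{diam}K\le1$, condition number at most $\kappa$ and asymmetry at most $c$.

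Our averaging rule, which is of Mann's type [13], uses the numbers

$$\sigma_j=\sqrt{j+1}-\sqrt j\quad(j\ge0),\qquad w_j=\sigma_{j-1}-\sigma_j\quad(j\ge1).$$

The weights $w_j$ are positive and sum to one. A *cycle* starting at $z\in K$ sets $y_k=T(z)$ for all $k\le0$ and computes, for $k=1,2,\dots$,

$$x_k=\sum_{j\ge1}w_jy_{k-j},\qquad y_k=x_k+\frac{T(x_k)-x_k}{2\kappa}. \tag{5}$$

It ends as soon as $\|x_k-T(x_k)\|\le\frac12\|z-T(z)\|$. The next cycle starts at that $x_k$.

**The Asymmetry Theorem**

There are absolute constants $\kappa_0$ and $\gamma>0$ for which the following statements hold whenever $\kappa\ge\kappa_0$.

**I.** Suppose that $f$ has condition number at most $\kappa$ and asymmetry at most $1/(3\ln\kappa)$, and that $g$ satisfies (4). Then every cycle ends within $\kappa^7$ steps, and the starting points $z_0,z_1,\dots$ of the cycles satisfy

$$\|z_j-x^{opt}\|\le3\kappa\,2^{-j}\|z_0-T(z_0)\|.$$

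In particular, $Q(\kappa,c)\le\kappa^8$ for $c\le1/(3\ln\kappa)$.

**II.** Let $0<c\le1$.

(a) If $c\ln\kappa\ge1/\gamma$, then $Q(\kappa,c)\ge\kappa^{\gamma c\ln\kappa}$.

(b) If $c^2\ln\kappa\ge1/\gamma$, then $Q(\kappa,c)\ge2^{\kappa^{\gamma c^2}}$.

Both bounds hold for two-player games with $C^\infty$ costs whose strategy sets are balls of total dimension at most $\kappa$. They hold even if each evaluation also returns all derivatives of $T$.

We prove Part I here and Part II in Section 3. Part I rests on the following inequality.

**Lemma 2.1:**

Let $f$ be $C^1$ near $K$, with asymmetry at most $c>0$ on $K$, and let $\beta=e^{-\pi/(2c)}$. If $y_k\in K$ for all integers $k$, and $y_k=y_0$ unless $1\le k\le N$, then

$$\sum_{k=1}^N[f(y_k)-f(y_0)]^t\sum_{j\ge1}w_j\big[(y_k-y_{k-j})+\beta(y_k-y_{k+j})\big]\ge0. \tag{6}$$

**Proof:** By translation, assume that $y_0=0$ and $f(0)=0$. Put $b=1/c$. Let $\Phi$ be the distribution function of the probability density

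$$p(z)=C(1+z^2)^{-3/4}\exp\big(\tfrac b2\arctan z\big).$$

Let $y(t)=y_k$ on $[k,k+1)$, and for $s>0$ define

$$Y(t,s)=\int y(t-sz)p(z)\,dz=\sum_{j=1}^{N+1}(y_j-y_{j-1})\,\Phi\Big(\frac{t-j}s\Big).$$

The function $Y$ is smooth and takes values in the convex hull of $y_0,\dots,y_N$. Set

$$A=\sqrt s\,(Y_t+bY_s),\qquad B=\sqrt s\,(Y_s-bY_t).$$

For a single term $\Phi(z)$ with $z=(t-j)/s$, these expressions are $s^{-1/2}(1-bz)p(z)$ and $-s^{-1/2}(z+b)p(z)$. Its contribution to $A_t+B_s$ is

$$s^{-3/2}\big[(1+z^2)p'(z)+\tfrac12(3z-b)p(z)\big]=0.$$

Therefore, with $J=\nabla f(Y)$, condition (2) gives

$$\partial_t\big(f(Y)^tA\big)+\partial_s\big(f(Y)^tB\big)=\sqrt s\,\big[Y_t^tJY_t+Y_s^tJY_s+b(Y_s^tJY_t-Y_t^tJY_s)\big]\ge0 .$$

The function $Y$ is the convolution in $t$ of the compactly supported function $y$ with $s^{-1}p(t/s)$. Differentiating this kernel shows that $A$ and $B$ are $O(R^{-3/2})$ at a large distance $R$ from the origin, uniformly in $s>0$. Since $f(Y)$ is bounded, the divergence theorem yields

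$$-\int f(Y(t,s))^tB(t,s)\,dt\ge0\quad\text{for every } s>0 .$$

Let $s\to0$. Then $Y(t,s)\to y(t)$ almost everywhere, and

$$s^{-1/2}(z+b)p(z)\longrightarrow Ce^{\pi b/4}\times\begin{cases}(t-j)^{-1/2},&t>j,\\-\beta(j-t)^{-1/2},&t<j.\end{cases}$$

The left side is bounded in absolute value by a constant times $|t-j|^{-1/2}$. This bound and the decay of $B$ justify dominated convergence. Integrating over each interval $[k,k+1)$, we obtain

$$\sum_{k=1}^Nf(y_k)^t\sum_{i\ge0}\sigma_i\big[(y_{k-i}-y_{k-i-1})+\beta(y_{k+i}-y_{k+i+1})\big]\ge0 .$$

Summation by parts gives (6). □

**Proof of Part I:** Let $u=T(x)$. By (4), $\|g(u,x)-f(u)\|\le2\|x-u\|$. So (3) implies that

$$f(u)^t(y-u)\ge-2\|x-u\|\,\|y-u\|\quad\forall y\in K. \tag{7}$$

Taking $y=x^{opt}$ and using strong monotonicity, we find that

$$\|u-x^{opt}\|\le2\kappa\|x-u\|,\qquad\|x-x^{opt}\|\le3\kappa\|x-u\|. \tag{8}$$

Taking $y=x$ in (3) and using (4) gives $f(x)^t(x-u)\ge\|x-u\|^2/\kappa$.

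Consider a cycle, and put $\rho=\|z-T(z)\|$ and $a_k=\|x_k-T(x_k)\|$. The last inequality and the Lipschitz continuity of $f$ imply that

$$f(y_k)^t(x_k-y_k)\ge a_k^2/(4\kappa^2). \tag{9}$$

Suppose that $a_k>\rho/2$ for all $k\le N=\lfloor\kappa^7\rfloor$, and let $a=(\sum_{k\le N}a_k^2)^{1/2}$. Then $\rho\le2a/\sqrt N$, and by (8),

$$\|y_k-y_0\|\le3\kappa a_k+2\kappa\rho\le7\kappa a_k .$$

Reset $y_k=y_0$ for $k>N$. Lemma 2.1 and Cauchy's inequality give

$$\sum_{k=1}^N[f(y_k)-f(y_0)]^t(x_k-y_k)\le2\beta\sum_{k=1}^N\|y_k-y_0\|^2\le98\beta\kappa^2a^2 .$$

By (5), $\sum_{k\le N}(y_k-x_k)=\sum_{k\le N}\sigma_{N-k}(y_k-y_0)$. Moreover, $\sum_{i<N}\sigma_i^2\le1+\ln N$. Hence (7), with $u=y_0$, gives

$$\sum_{k=1}^Nf(y_0)^t(x_k-y_k)\le2\rho\sqrt{1+\ln N}\cdot7\kappa a .$$

Adding these two estimates and using (9), we conclude that

$$\frac1{4\kappa^2}\le98\beta\kappa^2+28\kappa\sqrt{\frac{1+\ln N}N}.$$

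We may take $\beta=\kappa^{-3\pi/2}$, so the right side is $o(\kappa^{-2})$. This is a contradiction for large $\kappa$. Thus every cycle ends within $\kappa^7$ steps, and (8) gives the bound on $z_j$. If $\operatorname{diam}K\le1$, then $\lceil\log_2(3\kappa^2)\rceil$ cycles reach accuracy $1/\kappa$. □

**Remarks:**

1. For gradients of convex functions, (6) holds with $\beta=0$ and is an inequality of Zames–Falb type [19]. Lemma 2.1 shows that asymmetry adds only a term that is exponentially small in $1/c$. This is the source of the logarithm in the threshold.

2. For every fixed $P\ge8$ and large $\kappa$, the supremum of the values of $c$ with $Q(\kappa,c)\le\kappa^P$ lies between $1/(3\ln\kappa)$ and $P/(\gamma\ln\kappa)$. Table I summarizes the regimes.

3. Part I also covers linear approximation methods, $g(u,x)=f(x)+A(x)(u-x)$, whose matrices satisfy (4). The matrix $A(x)$ may be asymmetric and may depend on $x$ in any way.

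## 3 On the complexity of relaxation

In this section $W$ is an integer larger than a suitable absolute constant, and $0<c\le1$. The exponents in $W^{O(1)}$ and $W^{-O(1)}$ are absolute constants.

### 3.1 Some preliminary results

**Proposition 3.1:**

(i) The matrices with asymmetry at most $c$ form a closed convex cone. It contains the symmetric positive semidefinite matrices and is preserved by $M\mapsto EME^t$ for any rectangular $E$.

(ii) Suppose that $M$ has asymmetry at most $c_0\ge0$, and that $|y^tRz|\le\zeta(y^tMy)^{1/2}(z^tMz)^{1/2}$ for all $y,z$, with $\zeta<1$. Then $M+R$ has asymmetry at most $(c_0+\zeta)/(1-\zeta)$.

**Proof:** Part (i) is immediate from (2). In (ii), the left side of (2) for $M+R$ is at most $(c_0+\zeta)(y^tMy+z^tMz)$, while $y^t(M+R)y\ge(1-\zeta)y^tMy$. □

We also use a standard estimate [2, Lemma 2.2]. If $e$ is uniformly distributed on the unit sphere of $R^n$ and $x\neq0$ is fixed, then

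$$\Pr\big(|e^tx|\ge s\|x\|\big)\le2\exp(-ns^2/2). \tag{10}$$

### 3.2 Long chains for nearly symmetric functions

Let $V$ be the node set of the complete binary tree of depth $m\ge1$. A node $v$ has depth $|v|$ and, if it is internal, a left child $v0$ and a right child $v1$. List the leaves from left to right as $\ell_1,\dots,\ell_N$, with $N=2^m$. Let $P_k$ be the path from the root to $\ell_k$. Put $V_k=P_1\cup\dots\cup P_k$ and $V_0=\emptyset$. A sibling to the left of $P_k$ belongs to $V_k$, and a sibling to its right does not.

**Definition 1:** *A $(c,W)$-chain of depth $m\le W$ consists of a continuous map $F:[-4W,4W]^V\to R^V$, which is $C^1$ on each of finitely many polyhedral pieces, and points $p^1,\dots,p^N$, with the following properties.*

*(C1) On each piece, $F$ has asymmetry at most $c$.*

*(C2) On each piece, $\sum_{v,w}|\partial_wF_v(t)|\le W^6\big(1+\#\{v:|t_v|\ge1/W\}\big)$.*

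*(C3) The point $p^k$ vanishes outside $V_k$, the vector $F(p^k)$ vanishes on $V_{k-1}$, and*

$$F(p^k)^tp^k\le-1,\qquad\|p^k\|_1\le W,\qquad\|F(p^k)\|_1\le W^6 .$$

By (C1), $F$ is monotone. By (C3), $F(p^k)^t(p^{k-1}-p^k)\ge1$. If $F$ were a gradient, its potential would therefore drop by at least one from each $p^{k-1}$ to $p^k$, and $N$ would be at most $W^{O(1)}$. The next two results show that a little asymmetry permits much longer chains. Both use the function

$$r(s)=\max\{s+2/W,\ 1/W\}.$$

**Proposition 3.2:**

Let $\Delta=\ln(W/3)$. If $c\Delta\ge24$ and $1\le m\le c\Delta^2/48$, then a $(c,W)$-chain of depth $m$ exists.

**Proof:** Each node will carry a logarithmic barrier, which its parent switches on and its right sibling switches off. Let $\xi(s)$ be the projection of $1+\Delta^{-1}\ln r(s)$ onto $[0,1]$. Then $\xi(s)=0$ for $s\le1/W$, $\xi(1)=1$, and $0\le\xi'\le1/(\Delta r)$. Write $\xi_v=\xi(t_v)$ and $q=1-12/(c\Delta)\ge\frac12$. Define $a_{root}=1$ and

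$$a_{v1}=q\,a_v\xi_v,\qquad a_{v0}=a_{v1}(1-\xi_{v1}). \tag{11}$$

Let $\mu_v=q^{2|v|}/r(1)$ at internal nodes and $\mu_v=0$ at leaves. Set $F=W\tilde F$, where

$$\tilde F_v(t)=-\frac{a_v^2}{r(t_v)}+W^2\min\{t_v+1/W,0\}+\mu_v(2t_v-1)_+ .$$

*Property (C1).* Put $b_v=a_v/r(t_v)$. Since $a_v\le1$ does not depend on $t_v$, we have $\partial_v\tilde F_v\ge b_v^2$.

We can write $|\partial a_v/\partial\xi_w|=a_wM_{vw}$, where column $w$ of $M$ is zero except in two parts.

- On the proper descendants of $w$, it is the result of the recursion (11) with $a_w\xi_w$ replaced by 1.
- If $w$ is a right child with sibling $u$, then on $u$ and its descendants it is the result of (11) with $a_u$ replaced by 1.

Thus $M_{vw}\le q^{|v|-|w|}$, and each row has at most two nonzero entries at each depth. The row sums are at most $2/(1-q)$. The recursion also gives

$$a_{v0}\xi_{v0}+a_{v1}\xi_{v1}\le q\,a_v\xi_v,\qquad a_{v0}+a_{v1}\le2q\,a_v\xi_v .$$

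So in each part of column $w$, the entries at depth $|w|+j$ sum to at most $2q^j$. The column sums are at most $4/(1-q)$. Therefore $\|M\|\le3/(1-q)=c\Delta/4$. For $w\ne v$,

$$|\partial_w\tilde F_v|\le\frac2\Delta\,b_vb_wM_{vw}.$$

Proposition 3.1(ii), applied to the diagonal and off-diagonal parts of $\nabla\tilde F$ with $c_0=0$ and $\zeta=c/2$, gives (C1).

*Property (C2).* Row $v$ of $\nabla F$ vanishes unless $v$ is the root, or $v$ or its parent has a coordinate of absolute value at least $1/W$. Each row has at most $2m+1$ nonzero entries, each at most $2W^3$ in absolute value.

*Property (C3).* Let $p^k$ be the indicator vector of $P_k$. At this point, $a_v=q^{|v|}$ on $P_k$ and on the siblings to its right, and $a_v=0$ elsewhere. The choice of $\mu_v$ makes $F_v$ vanish at the internal nodes of $P_k$. So $F(p^k)$ is supported on $\ell_k$ and those siblings, none of which lies in $V_{k-1}$. Since

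$$q^{-2m}\le\exp\big(48m/(c\Delta)\big)\le W/3,$$

we have $F(p^k)^tp^k=-Wq^{2m}/r(1)\le-1$. The two norm bounds are immediate. □

**Proposition 3.3:**

If $1\le m\le\frac15(W/2)^{c^2/18}$, then a $(c,W)$-chain of depth $m$ exists.

**Proof:** Let $\lambda=c^2/9$. With $A=(a-1)_+$ and $\bar r=\min\{r(b),1\}$, define

$$G_0(a,b)=3A\bar r^{\lambda},\qquad G_1(a,b)=-\tfrac32\lambda A^2(\bar r^{\lambda-1}-1)+16W^4\min\{b+1/W,0\}.$$

If $a<1$ or $r(b)>1$, the Jacobian matrix of $(G_0,G_1)$ is diagonal and nonnegative. On the remaining pieces of $[-4W,4W]^2$, its diagonal entries are at least

$$3\bar r^\lambda\quad\text{and}\quad\tfrac32\lambda(1-\lambda)A^2\bar r^{\lambda-2}.$$

Its off-diagonal entries are at most $3\lambda A\bar r^{\lambda-1}$ in absolute value. Their ratio to the geometric mean of the diagonal entries is at most $\sqrt{2\lambda/(1-\lambda)}\le c/2$. So $(G_0,G_1)$ has asymmetry at most $c$.

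To build $F$, start with the constant $-2$ in the root component. For each internal node $w$, put $\varphi_w=(t_w-t_{w0}-t_{w1}-2)_+$ and add

$$\varphi_w,\qquad-\varphi_w+G_0(t_{w0},t_{w1}),\qquad-\varphi_w+G_1(t_{w0},t_{w1})$$

to the components $w$, $w0$ and $w1$, respectively. The terms in $\varphi_w$ form the gradient of the convex function $\varphi_w^2/2$, so (C1) holds. The contribution of $w$ vanishes when its three variables are less than $1/W$ in absolute value, and its derivatives are $O(W^4)$. So (C2) holds.

We construct $p^k$ from the leaf upward. Give $\ell_k$ the value 1, and attach to it a number $\varphi_{\ell_k}=\sigma\in[1,2]$. Suppose that $v\in P_k$ has received $t_v$ and $\varphi_v$. Let $u$ be its sibling and $w$ its parent.

- If $v$ is a left child, set $t_u=0$ and $\varphi_w=\varphi_v+3(t_v-1)(2/W)^\lambda$.
- If $v$ is a right child, set $t_u=1+\varphi_v/3$ and $\varphi_w=\varphi_v$.

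In both cases set $t_w=t_v+t_u+2+\varphi_w$, which agrees with the definition of $\varphi_w$. All other coordinates are zero.

Since $21m^2(2/W)^\lambda\le1$, induction shows that after $j$ steps $1\le t_v\le1+7j$ and $\sigma\le\varphi_v\le\sigma+j/m\le3$. By continuity, we can choose $\sigma\in[1,2]$ so that $\varphi_{root}=2$.

By construction, $F_v(p^k)=0$ at every internal node of $P_k$, and $F_{\ell_k}(p^k)=-\sigma$. A sibling $u$ to the left of $P_k$ receives $-\varphi_w+3(t_u-1)=0$ from its parent. Its own terms vanish because $t_u\le2$. So $F(p^k)$ is supported on $\ell_k$ and the siblings to the right of $P_k$, and $F(p^k)^tp^k=-\sigma\le-1$. Finally, $\|p^k\|_1\le(m+1)(7m+3)\le W$ and $\|F(p^k)\|_1=O(m^3W)$. This proves (C3). □

### 3.3 Hiding a chain in few dimensions

Fix a $(c,W)$-chain. Let $n=W^{42}$ and $\tau=W^{-7}$, and let $\mathcal B$ be the ball of radius $3W$ about the origin of $R^n$. Let $E$ be a matrix whose columns $e_v$, $v\in V$, are unit vectors satisfying

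$$|e_v^te_w|\le W^{-20}\quad\text{for } v\ne w. \tag{12}$$

Put $z^k=Ep^k$, so that $\|z^k\|\le W$. For $1\le k\le N$, call a point $x$ *$k$-early* if $|e_v^tx|<\tau$ for all $v\notin V_{k-1}$.

**Proposition 3.4:**

There are vector fields $h,d$ and a symmetric matrix field $H$, all $C^\infty$ near $\mathcal B$, with the following properties on $\mathcal B$.

(i) Their derivatives of orders zero to two are bounded by $W^{O(1)}$.

(ii) The field $h$ has asymmetry at most $c$, is strongly monotone with constant $W^{-3}$, and has a zero $x^*\in\mathcal B$.

(iii) We have $H\succeq W^{-O(1)}I$ and $Hd=h$. Moreover, $x-\delta d(x)\in\mathcal B$ for $0<\delta\le W^{-32}$.

(iv) If $x$ is $k$-early, then $\|x-x^*\|\ge W^{-17}$, and $x-d(x)$ lies in the convex hull of $z^1,\dots,z^k$. Near $x$, the field $d$ coincides with a field $d^k$ that depends only on the vectors $e_v$, $v\in V_k$.

**Proof:** *Step 1: few coordinates are large.* Let $\|x\|\le4W$ and $\alpha\ge\tau$. Suppose that $s$ of the numbers $|e_v^tx|$ are at least $\alpha$. Summing the corresponding vectors with appropriate signs gives $s^2\alpha^2\le16W^2(s+s^2W^{-20})$, and so

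$$s\le32W^2/\alpha^2. \tag{13}$$

Put $t=E^tx$ and $h_0(x)=EF(t)$. By (C2) and (13), $h_0$ has Lipschitz constant at most $W^{11}$. On the segment from $p^1$ to $t$, at most $W^2+32W^4$ coordinates reach $1/W$ in absolute value. Integrating (C2) along this segment gives $\|h_0(x)\|\le\|F(t)\|_1\le W^{12}$.

Suppose that $|t_v|\le2\tau$ for all $v\notin V_{k-1}$. Monotonicity of $F$, (C3) and (12) imply that

$$\begin{aligned}h_0(x)^t(x-z^k)&=F(t)^t(t-p^k)-F(t)^t(E^tE-I)p^k\\&\ge F(p^k)^t(t-p^k)-W^{-7}\ \ge\ 1-2/W-W^{-7}.\end{aligned}$$

*Step 2: the field $h$.* Let $\Pi$ be the projection onto the ball of radius $W$ about the origin, and put

$$h_1(x)=h_0(x)+W^{-3}x+W^{14}(x-\Pi x).$$

The last term is the gradient of a convex function, and its inner product with $x-z^k$ is nonnegative. On the ball of radius $4W$, the field $h_1$ has norm at most $W^{16}$ and Lipschitz constant at most $W^{15}$.

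Let $h$ be the convolution of $h_1$ with a product of $n$ copies of a fixed smooth density, each scaled to the interval $[-W^{-38},W^{-38}]$. Then $\|h-h_1\|\le W^{-2}$ on $\mathcal B$, and $h$ satisfies (i). By Proposition 3.1(i), $h$ has asymmetry at most $c$, and it is strongly monotone with constant $W^{-3}$. For $x\in\mathcal B$ we have

$$h(x)^t(x-z^k)\ge\tfrac12\quad\text{if } |e_v^tx|\le2\tau\text{ for all } v\notin V_{k-1}, \tag{14}$$

$$h(x)^tx\ge1\quad\text{if }\|x\|\ge2W. \tag{15}$$

By (15), the solution $x^*$ of $VI(h,\mathcal B)$ is interior, so $h(x^*)=0$. This proves (ii). Inequality (15) and the bound $\|h\|\le W^{16}$ also show that $x-\delta h(x)\in\mathcal B$ for $\delta\le W^{-32}$. Under the hypothesis of (14), $\|h(x)\|\ge1/(8W)$, and so $\|x-x^*\|\ge W^{-17}$.

*Step 3: the field $d$.* Fix a smooth function $\chi:R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Define $\pi_0=0$ and

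$$\pi_k(x)=\prod_{v\notin V_{k-1}}\chi(e_v^tx/\tau),\qquad d(x)=\sum_{k=1}^N(\pi_k-\pi_{k-1})(x-z^k)+(1-\pi_N)h(x).$$

The coefficients are nonnegative and sum to one. So $x-\delta d(x)$ is a convex combination of points of $\mathcal B$.

By (13), near any point of $\mathcal B$ all but $32W^{16}$ of the factors are identically 1. Locally, then, $d$ has only $W^{O(1)}$ nonzero terms, each with $W^{O(1)}$ nonconstant factors. Hence $d$ satisfies (i).

Let $d^k$ be the field obtained by replacing every factor with $v\notin V_{k-1}$ by 1. This makes $\pi_j=1$ for $j\ge k$, so $d^k$ involves neither $h$ nor any $z^j$ with $j>k$. This proves (iv).

*Step 4: the field $H$.* Let $Z$ be the set of $x\in\mathcal B$ satisfying the hypothesis of (14) with $k=N$. Outside $Z$ we have $d=h$. On $Z$, (14) applies to every $k$ with $\pi_k>0$, and so

$$h^td\ge\min\{\tfrac12,\|h\|^2\}\ge1/(64W^2).$$

For $x\neq x^*$, use the BFGS formula

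$$H=I-\frac{dd^t}{d^td}+\frac{hh^t}{h^td},$$

and put $H(x^*)=I$. Then $Hd=h$, and $H=I$ outside $Z$, in particular near $x^*$. On $Z$ the denominators are at least $W^{-O(1)}$, so $H$ is smooth and satisfies (i). The matrix $H$ is positive semidefinite, has at most two eigenvalues different from 1, and has determinant $h^td/d^td$. Therefore $H\succeq W^{-O(1)}I$. □

### 3.4 From descent directions to games

We now turn $x\mapsto x-\delta d(x)$ into an exact best response. Each player's cost will contain $H$ and $h$ separately, but the best response will reveal only $H^{-1}h$.

**Proposition 3.5:**

Suppose that $c\ge1/W$. For some $\delta=W^{-O(1)}$, independent of $E$, there is a two-player game on $\mathcal B\times\mathcal B$ with $C^\infty$ costs whose problem function $f$ has the following properties.

(i) Its asymmetry is at most $2c$, its Lipschitz constant is at most $W^{O(1)}$, and its strong monotonicity constant is at least $W^{-O(1)}$.

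(ii) Its solution is $(x^*,x^*)$, and its relaxation map is

$$T(x,y)=\big(y-\delta d(y),\ x-\delta d(x)\big). \tag{16}$$

**Proof:** Choose $\Lambda=W^{O(1)}\ge2$ with $\Lambda^{-1}I\preceq H\preceq\Lambda I$ and $\|d\|\le\Lambda$. Fix a smooth convex function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Define

$$U_0(\omega)=\Lambda\|\omega\|^2-2\Lambda^3,\qquad U(\omega,y)=U_0(\omega)+\psi\big(\tfrac12\omega^tH(y)\omega-U_0(\omega)\big).$$

The function $U$ is even in $\omega$, and

$$\nabla^2_\omega U\succeq\psi'H+2(1-\psi')\Lambda I\succeq\Lambda^{-1}I.$$

Its gradient $\Gamma=\nabla_\omega U$ equals $H(y)\omega$ for $\|\omega\|\le\Lambda$ and equals $2\Lambda\omega$ for $\|\omega\|\ge3\Lambda$.

Let the first player choose $x$ to minimize

$$\delta^2U\big((x-y)/\delta,\ y\big)+\delta h(y)^tx,$$

and give the second player the same cost with $x$ and $y$ interchanged. With $\omega=(x-y)/\delta$, the problem function is

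$$f(x,y)=\delta\big(\Gamma(\omega,y)+h(y),\ -\Gamma(\omega,x)+h(x)\big).$$

The first block vanishes at $\omega=-d(y)$, because $Hd=h$. The corresponding point $x=y-\delta d(y)$ is feasible if $\delta\le W^{-32}$, so it is the unique best response. The same holds for the second player, which proves (16). Also, $f(x^*,x^*)=0$.

It remains to prove (i), which also gives uniqueness of the solution. Let $A_y$ and $B_y$ be the Jacobian matrices of $\Gamma$ in its first and second arguments at $(\omega,y)$, and let $J_y=\nabla h(y)$. Define $A_x,B_x,J_x$ in the same way. Applying $\nabla f$ to $(z+u,z)$ and taking the inner product with $(z'+u',z')$ gives

$$u'^tA_yu+\delta z'^t(J_x+J_y)z+\mathcal R, \tag{17}$$

where

$$\mathcal R=z'^t(A_y-A_x+\delta J_x-\delta B_x)u+\delta u'^t(B_y+J_y)z+\delta z'^t(B_y-B_x)z .$$

The differences $A_y-A_x$ and $B_y-B_x$ vanish unless $\|x-y\|\le3\Lambda\delta$. Their norms are therefore at most $W^{O(1)}\delta$, and

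$$|\mathcal R|\le W^{O(1)}\sqrt\delta\,\big(\|u\|+\sqrt\delta\|z\|\big)\big(\|u'\|+\sqrt\delta\|z'\|\big).$$

The first two terms of (17) define a form with asymmetry at most $c$. Its value at $(u',z')=(u,z)$ is at least $W^{-O(1)}(\|u\|^2+\delta\|z\|^2)$. None of these exponents depends on $\delta$.

Take $\delta$ to be a sufficiently high fixed power of $1/W$. Then Proposition 3.1(ii) applies with $\zeta=1/(4W)\le c/4$, and the asymmetry is at most $2c$. The other two bounds in (i) follow from the same estimates. □

### 3.5 The lower bounds

**Proof of Part II:** Suppose that a $(c/2,W)$-chain of depth $m$ exists and that $c/2\ge1/W$. Choose the vectors $e_v$ independently and uniformly on the unit sphere. There are fewer than $2^{W+1}$ nodes. So by (10), condition (12) fails with probability at most $2^{2W+3}\exp(-W^2/2)<0.1$. When it holds, form the game of Proposition 3.5.

Consider a method that makes fewer than $N/2$ evaluations, and fix its random choices. By (16), each evaluation amounts to two queries of $d$. Regard the first block of the output, which we may assume lies in $\mathcal B$, as one more query. This gives at most $N$ queries.

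Run the method in a modified experiment that answers the $k$th query $x_k$ with $d^k$ and its derivatives. By induction, $x_k$ depends only on the vectors $e_v$, $v\in V_{k-1}$, and so it is independent of all the others. By (10), the probability that some $x_k$ is not $k$-early is at most

$$2^{2W+2}\exp(-W^{26}/18)<0.1 .$$

If (12) holds and every $x_k$ is $k$-early, Proposition 3.4(iv) shows that the modified run coincides with the true run. It also shows that the output is at least $W^{-17}$ from the solution. Thus, conditionally on (12), the method comes closer than $W^{-17}$ with probability at most $1/9$. Averaging over its random choices, we find a single game on which it succeeds with probability at most $1/9$.

Now shrink the variables by the factor $9W$, and scale $f$ so that $\|\nabla f\|\le1$. These operations preserve the asymmetry and only rescale the relaxation map. For some absolute integer $C$, the resulting problems have diameter at most 1, asymmetry at most $c$, and condition number and dimension at most $W^C$. The distance $W^{-17}$ becomes a distance larger than $W^{-C}$. Hence, with $W=\lfloor\kappa^{1/C}\rfloor$,

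$$Q(\kappa,c)\ge2^{m-1}.$$

For large $\kappa$ we have $\Delta=\ln(W/3)\ge(\ln\kappa)/(2C)$, and either hypothesis of Part II implies that $c/2\ge1/W$. Let $\gamma$ be sufficiently small in terms of $C$.

In case (a), $c\Delta/2\ge24$. Proposition 3.2 gives $m=\lfloor c\Delta^2/96\rfloor$, and so $2^{m-1}\ge\kappa^{\gamma c\ln\kappa}$.

In case (b), Proposition 3.3 gives $m=\lfloor\frac15(W/2)^{c^2/72}\rfloor$, and so $m-1\ge\frac15\kappa^{c^2/(144C)}-2\ge\kappa^{\gamma c^2}$. □

For averaging methods, the obstruction remains even if $f$ is known.

**Corollary 3.1:**

On the games constructed above, consider any method that starts at the origin and chooses each iterate in the convex hull of the earlier iterates and their images under $T$. The weights may depend on $f$ in any way. The bounds of Part II also apply to the number of iterations needed to come within $1/\kappa$ of the solution.

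**Proof:** Work in the unscaled variables. By (12), every point in the convex hull of $0,z^1,\dots,z^{k-1}$ is $k$-early. By (16), Proposition 3.4(iv) and induction, both blocks of the $k$th iterate lie in this hull for $k\le N$. So none of the first $N$ iterates is closer than $W^{-17}$ to the solution. □

**Remark:**

Three questions remain. First, the hard problems have two large blocks, so Part II does not address relaxation with one variable per block. Second, they satisfy (2), but we do not claim that their squared Jacobian matrices are positive semidefinite, the condition studied in [6] and [14]. Third, we have located the threshold up to a constant factor but have not determined the growth of $Q$ above it. In particular, we do not know whether $Q(\kappa,A/\ln\kappa)$ is polynomial in $\kappa$ for every fixed $A$.

## Tables

| Information used | Asymmetry $c$ | Evaluations for accuracy $1/\kappa$ | Source |
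|---|---|---|---|
| Values of $f$ | any | $O(\kappa^2\ln\kappa)$ | projection method |
| Relaxation map | $c\le1/(3\ln\kappa)$ | at most $\kappa^8$ | Part I |
| Relaxation map | $1/(\gamma\ln\kappa)\le c\le1$ | at least $\kappa^{\gamma c\ln\kappa}$ | Part II(a) |
| Relaxation map | $1/\sqrt{\gamma\ln\kappa}\le c\le1$ | at least $2^{\kappa^{\gamma c^2}}$ | Part II(b) |

Table I. Worst-case complexity for condition number $\kappa\ge\kappa_0$ and $\operatorname{diam}K\le1$.
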